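# Steady Navier–Stokes Equations with Directional Do-Nothing Boundary Conditions: Optimality Conditions for Boundary Velocity Tracking with Large Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study velocity tracking by Dirichlet controls for the steady Navier–Stokes equations in a bounded Lipschitz domain of dimension two or three. The outlet carries a directional do-nothing condition whose Stokes reference flow depends on the control. For the regularized condition, Nogueira, Silvestre and Tiago derived first order optimality conditions for small forces and controls. We obtain these conditions, in qualified form, at every local minimizer and for arbitrary viscosity and force. The norm of the controls may be unrestricted, or bounded by any number outside a set of Hausdorff dimension at most $1/2$. The controls may be confined to any open part of the Dirichlet boundary. For the unregularized condition, the same holds without a bound and for almost every bound, at minimizers whose normal outlet velocity satisfies a measure condition. An example shows that the linearized state operator can fail to be onto even when the whole Dirichlet boundary is controlled. Our proof replaces surjectivity by the Reynolds stress of concentrated variations of the control.

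**Keywords** Navier–Stokes equations · Directional do-nothing condition · Optimal boundary control · Large data · Constraint qualification

**Mathematics Subject Classification** 76D05 · 76D55 · 49K20 · 35B60

## 1 Introduction

When a flow domain is truncated, a condition must be imposed on the artificial outlet. The classical do-nothing condition does not control the energy carried by backflow. The directional do-nothing (DDN) condition of Bruneau and Fabrie [6] and Braack and Mucha [5] corrects this. For nonhomogeneous Dirichlet data it involves a reference flow. Falocchi, Silvestre and Sperone [10] proved solvability of the steady DDN problem in pipes for data of any size.

Boundary control with the classical condition was analysed by Manzoni, Quarteroni and Salsa [16]. Nogueira, Silvestre and Tiago [18] treated a regularized directional condition (RDDN), with the Stokes flow generated by the control as reference flow. Their main result, [18, Theorem 9.1], is a first order optimality system. It requires the force and the controls to be so small that the state is unique and the linearized problem is coercive. We know of no optimality system for this model beyond that regime. Our aim is to remove the smallness assumptions and to include the nonsmooth DDN condition.

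For large data there may be no control-to-state mapping, so the equations are treated as a constraint, as in [1, 11, 13]. One must then show that the multiplier of the cost is not zero. The usual method is to prove that the linearized constraint is onto: an adjoint state annihilating its range has zero Cauchy data on the controlled boundary, and vanishes by unique continuation (see [9, 11]). This method fails here. Since the reference flow depends on the control, there are two adjoint states, and only the sum of their tractions vanishes. We show that such a cancellation does occur.

We therefore use the quadratic term of the equations. We construct variations concentrated near the controlled boundary which almost solve the linearized problem, and whose Reynolds stress acts in the directions missed by the linearization. The principle that an indefinite second differential can replace surjectivity comes from the theory of abnormal extremal problems; see Arutyunov [3, 4]. The main work is to verify a quantitative form of it at an arbitrary weak solution in a Lipschitz domain.

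## 2 Formulation of the Problem, Structure of the Paper and Main Results

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded connected Lipschitz domain with outer normal $\mathbf n$. Up to a null set, $\Gamma=\partial\Omega$ is the disjoint union of two nonempty relatively open sets $\Gamma_D$ and $\Gamma_N$. The state equations are

$$
\begin{cases}
-\nu\Delta v_r+\nabla p_r=0,\quad \nabla\cdot v_r=0&\text{in }\Omega,\\
v_r=g&\text{on }\Gamma_D,\\
\nu\partial_{\mathbf n}v_r-p_r\mathbf n=0&\text{on }\Gamma_N,
\end{cases}\tag{2.1}
$$

$$
\begin{cases}
-\nu\Delta v+v\cdot\nabla v+\nabla p=f,\quad \nabla\cdot v=0&\text{in }\Omega,\\
v=g&\text{on }\Gamma_D,\\
\nu\partial_{\mathbf n}v-p\,\mathbf n+\frac12\Psi(v\cdot\mathbf n)(v-v_r)=0&\text{on }\Gamma_N.
\end{cases}\tag{2.2}
$$

With $[y]^-=\max\{0,-y\}$, we consider two cases.

- **RDDN:** $\Psi\ge[\cdot]^-$, and $\Psi'$ is bounded and Lipschitz. This includes all the regularizations of [18].
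- **DDN:** $\Psi=[\cdot]^-$. We put $\Psi'(y)=-1$ for $y<0$ and $\Psi'(y)=0$ otherwise.

In the DDN case, optimality conditions will be proved at states for which there are $C>0$ and $\vartheta\in(0,1]$ with

$$
\big|\{x\in\Gamma_N:\ |v\cdot\mathbf n|\le t,\ v\ne v_r\}\big|\le Ct^\vartheta\qquad\forall t>0.\tag{2.3}
$$

Backflow is allowed, and $\vartheta$ may be arbitrarily small.

Let $T_D=H^{1/2}_{00}(\Gamma_D)^n$, with the Hilbert norm of the zero extension in $H^{1/2}(\Gamma)^n$. The controls belong to a closed subspace $T_c\subset T_D$, on which we always assume:

**(C)** There are a nonempty open set $\Gamma_c\subset\Gamma_D$ and finitely many linear functionals such that $T_c$ contains every $g\in T_D$ that has compact support in $\Gamma_c$ and is annihilated by these functionals.

Examples are $T_c=T_D$, as in [18], and the controls supported in $\overline{\Gamma_c}$, with or without a zero flux condition. Given $v_\Omega\in L^2(\Omega)^n$, $\tau\ge0$ and $\eta\in(0,\infty]$, we minimize

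$$
\mathcal J=\tfrac12\|v-v_\Omega\|_{2,\Omega}^2+\tfrac\tau2\|g\|_{T_D}^2
$$

over all weak solutions of (2.1), (2.2) with $g\in\mathcal U_{ad}=\{g\in T_c:\|g\|_{T_D}\le\eta\}$.

*Structure of the paper and main results.* Section 3 contains the notation and four lemmas on Stokes-type systems. The state equations are linearized in Sect. 4. Theorem 5.1 gives an optimal solution when $\tau>0$ or $\eta<\infty$. Theorem 6.1 shows that the linearized operator need not be onto. The concentrated variations are built in Sect. 7 and turned into exact states in Theorem 8.1. The main result is Theorem 9.1. For arbitrary $\nu$ and $f$, it gives the qualified optimality system at every local minimizer, subject to (2.3) in the DDN case, unless the bound $\eta$ is active and belongs to an exceptional null set. In the RDDN case that set has Hausdorff dimension at most $1/2$.

## 3 Notations and Auxiliary Results

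We write $(\nabla z)_{ij}=\partial_iz_j$ and

$$
X=H^1(\Omega)^n,\quad Q=L^2(\Omega),\quad U=\{u\in X:\gamma_Du=0\},\quad V=\{u\in U:\nabla\cdot u=0\},
$$

where $\gamma_D$ is the trace on $\Gamma_D$. The norm of $U$ and $V$ is $|u|_U=\|\nabla u\|_{2,\Omega}$. The force is any $f\in U'$. Set

$$
a(u,\varphi)=\nu\int_\Omega\nabla u:\nabla\varphi,\qquad b(\varphi,q)=-\int_\Omega q\,\nabla\cdot\varphi,
$$
$$
c(u,w,\varphi)=\int_\Omega(u\cdot\nabla w)\cdot\varphi,\qquad d(v,w,\varphi)=\frac12\int_{\Gamma_N}\Psi(v\cdot\mathbf n)\,w\cdot\varphi .
$$

We use two standard facts [18, Lemmas 3.2 and 4.1]. An element of $U'$ vanishing on $V$ equals $b(\cdot,q)$ for a unique $q\in Q$. Problem (2.1) defines a bounded linear operator $R:T_D\to X$, $Rg=v_r$, and $a(Rg,\varphi)=0$ for $\varphi\in V$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

The interior adjoint equation will appear in the form

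$$
\int\nabla z:(\nu\nabla\varphi-v\otimes\varphi-\varphi\otimes v)\,dx=0.\tag{3.1}
$$

Unique continuation for Stokes systems with bounded coefficients is due to Fabre and Lebeau [9]. Our states are only in $H^1$, so we include a proof. It follows Jerison's method for the Dirac operator [14].

**Lemma 3.1** *Let $D\subset\mathbb R^n$ be open and connected, and let $v,z\in H^1_{loc}(D)^n$ with $\nabla\cdot z=0$. Suppose that (3.1) holds for all $\varphi=\operatorname{curl}\psi$ with $\psi$ smooth and compactly supported in $D$. If $z$ vanishes on a nonempty open set, then $z=0$.*

*Proof* By adding a dummy variable we may take $n=3$. Identify $\mathbb R\times\mathbb R^3$ with the quaternions and put $\mathcal D=\sum e_j\partial_j$, so that $\mathcal D(p,y)=(-\nabla\cdot y,\nabla p+\operatorname{curl}y)$. Let $\Phi=\exp(\lambda(\log|x|)^2/2)$ with $\lambda\ge1$. We claim that, uniformly in $\lambda$,

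$$
\|\Phi Y\|_4\le C\|\Phi\mathcal DY\|_2,\qquad \|\Phi Y\|_2\le C\|\Phi\mathcal DY\|_{4/3}\tag{3.2}
$$

for $Y$ compactly supported in $\{1/4<|x|<3/4\}$. By mollification it suffices to treat smooth $Y$.

With $t=\log|x|$ we have $-x\mathcal D=\partial_t+\Lambda$. Here $\Lambda=-\sum e_j(x\times\nabla)_j$ is self-adjoint on the unit sphere and satisfies $\Lambda^2-\Lambda=-\Delta_{S^2}$. Thus its eigenvalues are integers $j$, and the range of each eigenprojection $P_j$ consists of spherical harmonics of a single degree, at most $|j|$.

For real $m_j$, the addition theorem bounds the $L^2$ norm of the kernel of $\sum m_j^2P_j$, in either variable, by $C(\sum(1+|j|)m_j^4)^{1/2}$. Young's inequality and the $TT^*$ argument give

$$
\Big\|\sum m_jP_j\Big\|_{L^2\to L^4}=\Big\|\sum m_jP_j\Big\|_{L^{4/3}\to L^2}\le C\Big(\sum(1+|j|)m_j^4\Big)^{1/4}.\tag{3.3}
$$

Recover $P_jY(t)$ from $(\partial_t+j)P_jY$ by integrating from $-\infty$ if $\lambda t\le j$, and from $+\infty$ otherwise. After conjugation by $\Phi$, the integral kernel satisfies

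$$
|m_j(t,t')|\le\exp\big(-|\lambda t-j|h-\lambda h^2/2\big),\qquad h=|t-t'|.
$$

For $t,t'$ in a bounded interval, the right side of (3.3) is then at most $C(\lambda^{1/4}h^{-1/4}+h^{-1/2})e^{-\lambda h^2/2}$. This function is bounded in $L^{4/3}(0,\infty)$ uniformly in $\lambda$. Young's inequality in $t$ proves (3.2).

Put $\omega=\operatorname{curl}z$. On each ball, (3.1) gives a pressure $\pi\in L^2_{loc}$ such that

$$
\mathcal D(0,z)=(0,\omega),\qquad \mathcal D(\pi,\nu\omega)=\big(0,\ \omega\times v-2(\nabla v)z\big).
$$

By connectedness and scaling, it suffices to show that if $\overline{B_1}\subset D$ and $z=0$ in $B_{1/2}$, then $z$ vanishes in a larger concentric ball. Normalize $\pi=0$ in $B_{1/2}$. Let $\chi$ be a cut-off equal to one on $B_{1/2+h}$ and supported in $B_{1/2+2h}$, and let $A_h=B_{1/2+2h}\setminus B_{1/2}$. If $\Phi_h$ is the value of $\Phi$ at $|x|=1/2+h$, then (3.2) gives

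$$
\|\Phi\chi z\|_4\le C\|\Phi\chi\omega\|_2+C_h\Phi_h,
$$
$$
\|\Phi\chi\omega\|_2\le C\|v\|_{4,A_h}\|\Phi\chi\omega\|_2+C\|\nabla v\|_{2,A_h}\|\Phi\chi z\|_4+C_h\Phi_h.
$$

For small $h$ we obtain $\|\Phi\chi z\|_4\le C_h\Phi_h$. Letting $\lambda\to\infty$ gives $z=0$ in $B_{1/2+h}$. □

Near a point of $\Gamma_c$, choose coordinates in which $\Omega$ coincides with the epigraph $G$ of a function with Lipschitz constant $M\ge1$. Put

$$
K(x,\varrho)=x+(-\varrho,\varrho)^{n-1}\times(-10M\varrho,10M\varrho).
$$

A *patch* is a box $O=K(x_*,\rho_0)$, with $x_*\in\Gamma_c$ and $\rho_0\le1$, such that inside $K(x_*,4\rho_0)$ we have $\Omega=G$ and $\Gamma\subset\Gamma_c$. Write $2O=K(x_*,2\rho_0)$. There are arbitrarily many patches whose doubles $2O$ are disjoint.

For $x_0\in\Gamma\cap O$ and $\varrho\le\rho_0$, let $\Omega_\varrho=\Omega\cap K(x_0,\varrho)$. This set is star-shaped with respect to a ball of radius $\varrho/2$. Hence the divergence and pressure estimates of [12, Sect. III.3] hold uniformly in $x_0$ and $\varrho$. Fields vanishing on $\partial G$ will be extended by zero to the box.

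**Lemma 3.2** *Let $2\varrho\le\rho_0$ and $\varrho^{1/4}\|v\|_{4,\Omega}\le1$. Suppose that $z\in H^1(\Omega_{2\varrho})^n$ is solenoidal, vanishes on $\partial G$, and satisfies (3.1) for solenoidal $\varphi\in H^1_0(\Omega_{2\varrho})^n$. Then*

$$
\|\nabla z\|_{2,\Omega_\varrho}^2\le C\varrho^{-1}\|z\|_{2,\Omega_{2\varrho}}\|\nabla z\|_{2,\Omega_{2\varrho}}+C\varrho^{1/4}\|v\|_{4,\Omega}\|\nabla z\|^2_{2,\Omega_{2\varrho}}.
$$

*Proof* Rescale to $\varrho=1$. This multiplies $\|v\|_4$ by $\varrho^{1-n/4}\le\varrho^{1/4}$. Both $\|z\|_4$ and the $L^2$ norm of the mean-zero pressure are bounded by $C\|\nabla z\|_2$. Now test with $\chi z$, where $\chi\ge0$ is a cut-off between the two boxes. □

Let $\mathcal H(\varrho)$ be the space of $H^1$ Stokes velocities in $\Omega_\varrho$ that vanish on $\partial G$, with norm $\|\nabla\cdot\|_{2,\Omega_\varrho}$. The next lemma uses dimension counting in the spirit of Colding and Minicozzi [8].

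**Lemma 3.3** *For each $s>0$ there are $k_0$ and $C$ with the following property. For all $x_0\in\Gamma\cap O$ and $\rho\le\rho_0$, the restriction $\mathcal H(\rho_0)\to\mathcal H(\rho)$ is within $C\rho^s$, in operator norm, of an operator of rank at most $k_0$.*

*Proof* Split $K(x_0,2\varrho)$ into $j^n$ congruent boxes. If $y\in\mathcal H(2\varrho)$ has mean zero on each, Poincaré's inequality and Lemma 3.2 with $v=0$ give $\|y\|^2_{\mathcal H(\varrho)}\le Cj^{-1}\|y\|^2_{\mathcal H(2\varrho)}$. So the restriction $\mathcal H(2\varrho)\to\mathcal H(\varrho)$ is a compact contraction, and all but $k_1=k_1(s)$ of its singular values are at most $4^{-s}$.

The geometric mean of its first $2k_1$ singular values is therefore at most $2^{-s}$. This mean is submultiplicative under composition, being a root of the norm of an exterior power. After $i$ successive restrictions, the $2k_1$-th singular value is thus at most $2^{-is}$. Take $i=\lfloor\log_2(\rho_0/\rho)\rfloor$. □

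For the last lemma put $K_t=K(0,t)$ and $\Sigma=\{x_n<-M|x'|\}$. Fix a closed ball $B_0\subset\Sigma\cap K_1$ centred at $-e_n$. A *multipole of order $s$* is a smooth Stokes velocity $S$ in $\mathbb R^n\setminus B_0$ with $|S|+|\nabla S|\le C(1+|x|)^{-s}$ outside $\Sigma\cap K_1$.

**Lemma 3.4** *Given an integer $s\ge7$ and $c_0>0$, there are $c_1>0$, $t_0\ge2$ and a finite family of multipoles of order $s$ with the following property. Let $\bar t\ge t_0$, and let $\zeta\in H^1(K_{\bar t})^n$ be solenoidal, vanish in $\Sigma$, and satisfy*

$$
\|\zeta\|_{2,K_2}\ge c_0,\qquad \|\nabla\zeta\|_{2,K_t}\le16t^4\quad(1\le t\le\bar t).
$$

*Then some member $S$ of the family satisfies $\int_{K_{\bar t}}(S\otimes S):\nabla\zeta\ge c_1$.*

*Proof* Let $x_1$ range over a countable dense subset of $B_0$, and write $y=x-x_1$ and $\hat y=y/|y|$. Let $h=|y|^{2-n-l}Y_l(\hat y)$, where $l\ge s$ and $Y_l$ belongs to a real orthonormal basis of the spherical harmonics of degree $l$. For a coordinate vector $e$, the field

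$$
H=he-\tfrac12\nabla\big((y\cdot e)h\big)
$$

is a Stokes velocity. The fields $\nabla h+\theta H$, $\theta\in\mathbb Q$, form a countable family $S_1,S_2,\dots$ of multipoles of order $s$.

If the lemma is false, there are admissible $\zeta_j$, with $\bar t_j\to\infty$, for which the integrals associated with $S_1,\dots,S_j$ are less than $1/j$. A subsequence converges weakly in $H^1_{loc}$ to a solenoidal field $\zeta$ vanishing in $\Sigma$. Rellich's theorem gives $\zeta\ne0$, and Poincaré's inequality gives $\|\zeta\|_{2,K_t}\le Ct^5$ for $t\ge1$. Since $s\ge7$, the tails of the integrals are uniformly small. Hence

$$
\mathcal Q(S_i):=\int(S_i\otimes S_i):\nabla\zeta=-\int(S_i\cdot\nabla S_i)\cdot\zeta\le0\qquad\forall i.
$$

The convective term of $\nabla h$ is a gradient, so $\mathcal Q(\nabla h)=0$. The coefficient of $\theta$ in $\mathcal Q(\nabla h+\theta H)$ must therefore vanish. Since

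$$
(\nabla h\cdot\nabla)H+(H\cdot\nabla)\nabla h=\big(|\nabla h|^2I-\nabla h\otimes\nabla h\big)e+\nabla(H\cdot\nabla h),
$$

the first term on the right is orthogonal to $\zeta$. Sum this relation over the basis of degree $l$. By rotational invariance, the sum of these positive semidefinite matrices is

$$
|y|^{-2m}\big(\alpha_1(I-\hat y\otimes\hat y)+\alpha_2\,\hat y\otimes\hat y\big),\qquad m=l+n-1,
$$

where $\alpha_1,\alpha_2\ge0$ are not both zero. Moreover,

$$
\nabla\big((y\cdot e)|y|^{-2m}\big)=|y|^{-2m}\big(e-2m(\hat y\cdot e)\hat y\big).
$$

Modulo a gradient, the sum applied to $e$ is thus $|y|^{-2m}e$ times the positive number $\alpha_1(1-\frac1{2m})+\frac{\alpha_2}{2m}$. We conclude that

$$
\int\zeta(x)\,|x-x_1|^{-2m}\,dx=0\qquad\text{for all integers }m\ge m_0:=s+n-1.
$$

The remaining step is a version of M. Riesz's uniqueness argument for potentials. The variable $t=|x-x_1|^{-2}$ is bounded on the support of $\zeta$. Approximating $t^{-m_0}e^{-1/t}$ uniformly by polynomials gives $\int\zeta(x)e^{-|x-x_1|^2}dx=0$. The convolution of $\zeta$ with a Gaussian is analytic and vanishes on $B_0$, so it vanishes everywhere. Taking Fourier transforms gives $\zeta=0$, a contradiction. □

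## 4 The State Equations and Their Linearization

We combine state and control in the separable Hilbert space

$$
W=\{w\in X:\nabla\cdot w=0,\ \gamma_Dw\in T_c\},\qquad\|w\|_W^2=\|w\|_X^2+\|\gamma_Dw\|_{T_D}^2.
$$

If $w\in W$ vanishes on $\Gamma_N$, then $\|w\|_W\le C\|w\|_X$. Put $\Pi w=w-R\gamma_Dw\in V$, and define $E:W\to V'$ by

$$
\langle E(v),\varphi\rangle=a(v,\varphi)+c(v,v,\varphi)+d(v,\Pi v,\varphi)-\langle f,\varphi\rangle .
$$

A *state* is a zero of $E$. Equivalently, it is the velocity of a weak solution of (2.1), (2.2) with $g=\gamma_Dv\in T_c$. At a state $v$, define

$$
d'(w,\varphi)=\frac12\int_{\Gamma_N}\Psi'(v\cdot\mathbf n)(w\cdot\mathbf n)\,\Pi v\cdot\varphi,
$$
$$
\langle Lw,\varphi\rangle=a(w,\varphi)+c(v,w,\varphi)+c(w,v,\varphi)+d(v,\Pi w,\varphi)+d'(w,\varphi),
$$
$$
N(y)=E(v+y)-Ly,\qquad Z=\{z\in V:\langle Lw,z\rangle=0\ \ \forall w\in W\}.
$$

**Lemma 4.1** *The operator $L:W\to V'$ has closed range and $\dim Z<\infty$. The map $N$ is continuous and sends bounded sets to relatively compact sets. Assume also (2.3) in the DDN case. Then there is $\alpha\in(0,1]$, with $\alpha=1$ in the RDDN case, such that for $\|y\|_W\le1$ and $\varphi\in V$,*

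$$
|\langle N(y),\varphi\rangle-c(y,y,\varphi)|\le C\big(\|y\|_{4,\Gamma_N}^{1+\alpha}+\|y\|_{4,\Gamma_N}\|y\|_W\big)|\varphi|_U.\tag{4.1}
$$

*Proof* The terms involving $c$, $d$ and $d'$ define continuous maps from $W$ to $L^{4/3}(\Omega)^n$ or $L^2(\Gamma_N)^n$, bounded on bounded sets. Both spaces map compactly into $V'$. This proves the assertion about $N$. It also shows that $L|_V$ is Fredholm, so $L(W)\supset L(V)$ is closed and has finite codimension.

Put $v_n=v\cdot\mathbf n$ and $y_n=y\cdot\mathbf n$. The expression to be estimated is

$$
\frac12\int_{\Gamma_N}\big[\Psi(v_n+y_n)-\Psi(v_n)-\Psi'(v_n)y_n\big]\Pi v\cdot\varphi+\frac12\int_{\Gamma_N}\big[\Psi(v_n+y_n)-\Psi(v_n)\big]\Pi y\cdot\varphi .
$$

Traces belong to $L^4$ and $\Psi$ is Lipschitz, which bounds the second integral. In the RDDN case the first bracket is $O(y_n^2)$, and (4.1) follows.

In the DDN case that bracket is at most $|y_n|1_{\{|v_n|\le|y_n|\}}$. By (2.3) and Chebyshev's inequality,

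$$
\big|\{|v_n|\le|y_n|,\ \Pi v\ne0\}\big|\le Ct^\vartheta+t^{-4}\|y\|_{4,\Gamma_N}^4 .
$$

Take $t=\|y\|_{4,\Gamma_N}^{1/2}$. Hölder's inequality then gives (4.1) with $\alpha=\vartheta/8$. □

## 5 Formulation of the Control Problem. Existence of an Optimal Solution

We regard $\mathcal J$ as a function on $W$. The control problem is

$$
\min\{\mathcal J(v):\ v\in W,\ E(v)=0,\ \|\gamma_Dv\|_{T_D}\le\eta\}.\tag{$P_\eta$}
$$

Local minimizers are understood in the norm of $W$.

**Theorem 5.1** *If $\tau>0$ or $\eta<\infty$, then $(P_\eta)$ has a global minimizer, in both the RDDN and DDN cases.*

*Proof* For $v\in W$ and $u\in V$,

$$
c(v,u,u)+d(v,u,u)=\frac12\int_{\Gamma_N}\big(v\cdot\mathbf n+\Psi(v\cdot\mathbf n)\big)|u|^2\ge0 .
$$

For $g=0$ this gives the a priori bound $\nu|v|_U\le\|f\|_{U'}$, and the Leray–Schauder theorem provides a state. So the problem is feasible.

Along a minimizing sequence, $\|g\|_{T_D}$ and $\|v\|_2$ are bounded. Test with $u=\Pi v$ and use $\|v\|_3\le\|v\|_2^{1/2}\|v\|_6^{1/2}$:

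$$
\nu|u|_U^2\le\|v\|_3\|\nabla Rg\|_2\|u\|_6+\|f\|_{U'}|u|_U\le C(1+|u|_U)^{3/2}.
$$

Hence a subsequence converges weakly in $W$. Along it, $v$ and $\Pi v$ converge strongly in $L^4(\Omega)$ and $L^3(\Gamma_N)$, so the limit is feasible. It is a minimizer by weak lower semicontinuity. □

## 6 The Homogeneous Adjoint System

We first show that the standard constraint qualification $Z=\{0\}$ can fail for the model of [18]. All regularizations in that paper satisfy $\Psi(0)>0$.

**Theorem 6.1** *Let $\Omega$ be a planar annulus with inner circle $\Gamma_D$ and outer circle $\Gamma_N$. Let $T_c=T_D$ and $\nu>0$, and consider the RDDN case with $\Psi(0)>0$. There are $f\in C_c^\infty(\Omega)^2$ and a state $v\in C_c^\infty(\Omega)^2$ at which $Z\ne\{0\}$. This state is a global minimizer when $v_\Omega=v$.*

*Proof* *Step 1. Reduction to an ordinary differential equation.* Use polar coordinates, and let $t=\log(r/r_0)\in[0,T]$, where $r_0$ is the inner radius. For real $u\in C_c^\infty(0,T)$, the field $v=\nu r^{-1}u(t)e_\theta$ is a state with $g=0$ and $f=-\nu\Delta v+v\cdot\nabla v$. Consider the solenoidal field and the pressure

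$$
z=\big(\phi\,e_r+i(\phi'+\phi)e_\theta\big)e^{i\theta},\qquad\pi=\nu r^{-1}Pe^{i\theta},
$$

where $\phi$ and $P$ depend on $t$. The strong form of (3.1), $\nu\Delta z+(\nabla z+\nabla z^\top)v=\nabla\pi$, becomes

$$
P'-P=\phi''+2\phi'+iu\phi'',\qquad P=\phi'''+\phi''-2\phi'+2iu\phi'.
$$

For $Y=(Y_0,\dots,Y_3)=(\phi,\phi',\phi'',P-\phi''+2\phi')$, this is $Y'=(A+uB)Y$. In terms of the matrix units,

$$
A=E_{01}+E_{12}+E_{23}+4E_{32},\qquad B=i(-2E_{21}+E_{32}+2E_{31}).
$$

Let $\mathbb G$ be the connected group of complex matrices of determinant one with first column $(1,0,0,0)^\top$. Let $\mathfrak g$ be its Lie algebra, regarded as real. Let $\mathcal R_T\subset\mathbb G$ be the set of fundamental matrices at time $T$, as $u$ varies. We show that $\mathcal R_T=\mathbb G$ by the Lie saturation method of Jurdjevic and Kupka [15].

*Step 2. Approximation in short time.* The limits of sequences in $\mathcal R_{T_j}$, with $T_j\to0$, form a closed semigroup $\mathcal R_0$. By Trotter's formula,

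$$
\mathcal C=\{H\in\mathfrak g:e^{tH}\in\mathcal R_0\ \ \forall t\ge0\}
$$

is a closed convex cone. The set $\mathfrak e=\mathcal C\cap(-\mathcal C)$ is the Lie algebra of the closed group $\mathcal R_0\cap\mathcal R_0^{-1}$. It contains $B$, because $e^{\varepsilon A+tB}\in\overline{\mathcal R_\varepsilon}$. Elements of $\exp\mathfrak e$ are approximated in arbitrarily short time, so conjugation and Trotter's formula give the rule

$$
H_j,H_j'\in\mathfrak e,\quad\varepsilon_j\downarrow0,\quad\varepsilon_je^{H_j}Ae^{-H_j}+H_j'\to H\quad\Longrightarrow\quad H\in\mathcal C.\tag{6.1}
$$

Let $\mathfrak n$ consist of the matrices $H=pE_{21}+qE_{32}+sE_{31}$ with $p,q,s\in\mathbb C$. For these, $\operatorname{ad}_H^4A=0$ and

$$
\begin{aligned}
\operatorname{ad}_HA&=\operatorname{diag}(0,-p,p-q,q)+s(E_{32}-E_{21})-4pE_{31},\\
\operatorname{ad}_H^2A&=p(q-2p)E_{21}+q(p-2q)E_{32}-2s(p+q)E_{31},\\
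\operatorname{ad}_H^3A&=3pq(q-p)E_{31}.
\end{aligned}
$$

Suppose that $H\in\mathfrak e\cap\mathfrak n$, $j\ge1$, and $\operatorname{ad}_H^kA\in\mathfrak e$ for all $k>j$. Applying (6.1) to $\lambda H$, $\lambda\to\pm\infty$, shows that $\operatorname{ad}_H^jA$ belongs to $\mathcal C$, and to $\mathfrak e$ if $j$ is odd. We use this repeatedly.

- $H=B$, $j=3$ gives $iE_{31}\in\mathfrak e$.
- $H=iE_{31}$, $j=1$ gives $i(E_{32}-E_{21})\in\mathfrak e$. Together with $B$, this puts $iE_{21}$, $iE_{32}$ and their bracket $E_{31}$ in $\mathfrak e$.
- $H=E_{31}$, $j=1$ gives $E_{32}-E_{21}\in\mathfrak e$.
- $H=iE_{21}$ and $H=E_{32}-E_{21}$, with $j=2$, give $E_{21}\in\mathcal C$ and $-E_{21}-E_{32}\in\mathcal C$.

Hence $\mathfrak n\subset\mathfrak e$. Taking $j=1$ again, $\mathfrak e$ contains every complex traceless $H=\operatorname{diag}(0,h_1,h_2,h_3)$. Modulo $\mathfrak n$,

$$
e^HAe^{-H}=e^{-h_1}E_{01}+e^{h_1-h_2}E_{12}+e^{h_2-h_3}E_{23}.
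$$

Choose $h=\lambda(-1,0,1)$, $\lambda(1,-1,0)$ and $\lambda(0,1,-1)$, with $\operatorname{Re}\lambda\to\infty$. By (6.1), $\mathfrak e$ contains $\mathbb CE_{01}$, $\mathbb CE_{12}$ and $\mathbb CE_{23}$. Thus $\mathfrak e=\mathfrak g$ and $\mathcal R_0=\mathbb G$.

*Step 3. Exact attainability.* Extending $u$ by zero shows that $\mathcal R_{T/2}$ is dense in $\mathbb G$. If $F(t)$ is the fundamental matrix, the range of the differential of $u\mapsto F(T/2)$ is, after translation, the real span of $F(t)^{-1}BF(t)$, $0\le t\le T/2$.

The conjugates of $B$ span an ideal of $\mathfrak g=\mathfrak{sl}_3(\mathbb C)\ltimes\mathbb C^3$. This ideal contains the simple algebra $\mathfrak{sl}_3(\mathbb C)$, and so equals $\mathfrak g$. By Step 2, we can make $F(t)$ pass arbitrarily close to any finitely many elements of $\mathbb G$. The differential is therefore onto for some $u$, and $\mathcal R_{T/2}$ has interior points. The product of a dense set and a nonempty open set is the whole group, so $\mathcal R_T=\mathbb G$.

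*Step 4. Boundary conditions.* Write $\mathbf t(z)=\nu\partial_{\mathbf n}z-\pi\mathbf n$. On each circle, the map from $Y$ to the amplitudes of $(z,\mathbf t(z))$ is a linear bijection. Moreover, $\mathbf t(z)=0$ if $Y_1=Y_2=Y_3=0$.

Let $z_r$ be the Stokes flow given by $u=0$ and $Y(0)=(0,0,1,0)$. It vanishes on $\Gamma_D$, and $\mathbf t(z_r)\ne0$ on $\Gamma_N$ by uniqueness for (2.1). Since $\mathbb G$ acts transitively on $\{Y:(Y_1,Y_2,Y_3)\ne0\}$, there is $u$ for which the solution $z$ starting from $(0,0,-1,0)$ satisfies

$$
\tfrac12\Psi(0)z=\mathbf t(z_r)=-\mathbf t(z)\quad\text{on }\Gamma_N .
$$

Also $z=0$ and $\mathbf t(z)=-\mathbf t(z_r)$ on $\Gamma_D$. Take real parts. For every $w\in W$,

$$
d(v,\Pi w,z)=a(\Pi w,z_r)=a(w,z_r)=\int_\Gamma\mathbf t(z_r)\cdot w .
$$

As $v$ vanishes near $\Gamma$, it follows that $\langle Lw,z\rangle=\int_\Gamma(\mathbf t(z)+\mathbf t(z_r))\cdot w=0$. Thus $0\ne z\in Z$. Finally, $\mathcal J(v)=0$ if $v_\Omega=v$. □

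We return to a general domain and an arbitrary state $v$. Every $z\in Z$ satisfies (3.1) for solenoidal $\varphi\in H_0^1(\Omega)^n$. Let $\mathbb S=\{z\in Z:|z|_U=1\}$.

**Lemma 6.2** *Let $O$ be a patch. There is $\kappa>0$ such that, for all small $r$ and all $z\in\mathbb S$, some $x_0\in\Gamma\cap O$ satisfies $\|\nabla z\|_{2,\Omega\cap K(x_0,r)}\ge\kappa r^3$.*

*Proof* For $\psi$ smooth and compactly supported in $O$, let $\Lambda_z(\psi)$ be the integral (3.1) over $\Omega$ with $\varphi=\operatorname{curl}\psi$. Suppose $\Lambda_z=0$. Extend $z$ by zero to $O$, and extend $v$ in $H^1$. Lemma 3.1, applied first in $O$ and then in $\Omega$, gives $z=0$. Since $\dim Z<\infty$, there are thus finitely many $\psi_i$ with $\max_i|\Lambda_z(\psi_i)|\ge\kappa$ on $\mathbb S$.

Let $\chi_r$ equal one near $\partial G$, be supported within distance $r/2$ of $\partial G$, and satisfy $|\nabla^j\chi_r|\le Cr^{-j}$ for $j\le2$. By (3.1), $\Lambda_z(\psi_i)=\Lambda_z(\chi_r\psi_i)$. For some $i$, the $L^2$ norm of $\nabla z$ on the support of $\chi_r\psi_i$ is therefore at least $\kappa r^2$. That support is covered by $Cr^{1-n}$ boxes $K(x_0,r)$ with $x_0\in\Gamma\cap O$. Since $2+(n-1)/2\le3$, the lemma follows. □

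## 7 Concentrated Variations of the Control

Fix a state $v$ with $Z\ne\{0\}$, and finitely many functionals $\ell_j\in W'$.

**Theorem 7.1** *Let $O$ be a patch and $m\in\mathbb N$. For all sufficiently small dyadic $r$ and every $z\in\mathbb S$, there is $w\in W$, supported in $2O$, such that*

$$
\|w\|_W\le1,\qquad\ell_j(w)=0\ \ \forall j,\qquad\|Lw\|_{V'}\le r^m,\qquad c(w,w,z)\le-r^{14}.
$$

*Proof* Write $r=2^{-J}$, $\rho=r^{1/16}$ and $s=16m+100$. Let $k_0$ be given by Lemma 3.3. Fix an integer $k$ larger than the sum of $k_0$, the number of functionals in (C), and the number of the $\ell_j$. All constants and all $o(1)$ terms below are uniform in $z$. Take $x_0$ from Lemma 6.2.

*Step 1. Choice of $k$ scales.* Put $A_j=\|\nabla z\|_{2,\Omega\cap K(x_0,2^{-j})}$ and $F_j=16^jA_j$. Call $j$ a *record* if $F_j\ge F_i$ for $0\le i\le j$. We have

$$
F_{j+1}\le16F_j,\qquad\max_{j\le J/8}F_j\le2^{J/2},\qquad F_J\ge\kappa2^J.
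$$

Hence there are at least $J/8-C$ records in $(J/8,J]$. Choose $k$ of them, $j_1<\dots<j_k$, with gaps at least $\lfloor J/(16k)\rfloor$. Set $\varrho_i=2^{-j_i}$ and $I_i=\varrho_i^{n/2}A_{j_i}$. Then

$$
r\le\varrho_i\le\rho^2,\qquad I_i\ge\kappa r^5,\qquad I_l=o(I_i)\ \text{ for }l>i.\tag{7.1}
$$

The field $\zeta_i(x)=\varrho_i^{n/2-1}A_{j_i}^{-1}z(x_0+\varrho_ix)$ satisfies $\|\nabla\zeta_i\|_{2,K_1}=1$. The record property gives $\|\nabla\zeta_i\|_{2,K_t}\le16t^4$ for $1\le t\le\rho/\varrho_i$. Lemma 3.2 then gives $\|\zeta_i\|_{2,K_2}\ge c_0$ for a fixed $c_0>0$.

Put $D=\Omega_{\rho/4}$ and $p_i(x)=(1+|x-x_0|/\varrho_i)^{-s}$. Apply Lemma 3.4 with $\bar t=\rho/(4\varrho_i)$. It yields $S_i^0(x)=S((x-x_0)/\varrho_i)$, with $S$ taken from a fixed finite family, such that

$$
\int_D(S_i^0\otimes S_i^0):\nabla z\ge c_1I_i,\qquad\int_Dp_i|\nabla z|\le CI_i.\tag{7.2}
$$

The second inequality follows by summing the growth bound over dyadic shells.

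*Step 2. Correction for the drift.* We adapt Alessandrini's construction of singular solutions [2]. Let $\mathcal K$ be the kernel, homogeneous of degree $1-n$, obtained by differentiating the Stokes fundamental solution. For a compactly supported tensor $F\in L^2$, the field $S=\mathcal K*F$ solves

$$
-\nu\Delta S+\nabla q+\nabla\cdot F=0,\qquad\nabla\cdot S=0,\tag{7.3}
$$

with $\|\nabla S\|_2+\|q\|_2\le C\|F\|_2$. Let $\mathcal K_s(x,y)$ be $\mathcal K(x-y)$ minus its Taylor polynomial of degree $s-n+1$ at $y=0$. Use Taylor's theorem for $|y|\le|x|/2$, and estimate each term separately otherwise. This gives

$$
|\mathcal K_s(x,y)|\le C\,(|y|/|x|)^s\big(|x-y|^{1-n}+|y|^{1-n}\big).
$$

Put $x_i=x_0-\varrho_ie_n$ and consider

$$
S_i(x)=S_i^0(x)+\int_D\mathcal K_s(x-x_i,y-x_i)\,(v\otimes S_i+S_i\otimes v)(y)\,dy.\tag{7.4}
$$

On $G$, and outside $K(x_0,\rho/4)$, the distance $|x-x_i|$ is comparable to $\varrho_i+|x-x_0|$. Hölder's inequality gives $\int_D|x-y|^{1-n}|v(y)|\,dy\le C\rho^{1/4}$ for every $x$. So the integral operator in (7.4) has norm at most $C\rho^{1/4}$ with respect to $\sup_D|S_i|/p_i$. For small $r$, (7.4) has a solution, and

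$$
|S_i-S_i^0|\le C\rho^{1/4}p_i,\qquad|S_i|\le Cp_i\tag{7.5}
$$

on $G$ and outside $K(x_0,\rho/4)$.

The subtracted Taylor terms are Stokes velocities away from $x_i$. Hence $S_i$ solves (7.3) outside $x_0+\varrho_iB_0$, with $F=1_D(v\otimes S_i+S_i\otimes v)$ and some pressure $q_i$. A moment of $F$ of order $j\le s$ about $x_i$ is $O(\varrho_i^j)$. The derivatives of $\mathcal K(x-x_i)$ of order $j+1$ are $O(\varrho_i^{-n-j})$ on $G$. Therefore

$$
\|S_i\|_{H^1(\Omega_\rho)}\le C\varrho_i^{-n}\le Cr^{-3}.\tag{7.6}
$$

*Step 3. Localization.* Let $\chi$ be a standard cut-off supported in $K(x_0,\rho)$ and equal to one on $K(x_0,\rho/2)$. Outside $K(x_0,\rho/4)$, the field $S_i$ is a Stokes velocity of size $O(\rho^s)$, by (7.1) and (7.5). After normalizing $q_i$, interior estimates give $|\nabla S_i|+|q_i|\le C\rho^{s-1}$ on the support of $\nabla\chi$.

The decay of $S_i$ at infinity shows that its flux through $\partial K(x_0,\rho/2)$ is zero. Thus $\int\nabla\chi\cdot S_i=0$. Choose $b_i\in H_0^1(K(x_0,\rho))^n$ with $\nabla\cdot b_i=\nabla\chi\cdot S_i$ and $\|b_i\|_{H^1}\le C\rho^{s-1}$, and set

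$$
w_i=(\chi S_i-b_i)|_\Omega .
$$

This field is solenoidal, supported in $2O$, and zero on $\Gamma_N$.

For $\varphi\in V$, test the equation of $S_i$ with $\chi\varphi\in H_0^1(\Omega_\rho)^n$. Every remaining term contains $\nabla\chi$, $b_i$, or the values of $S_i$ in $\Omega\setminus D$. Consequently

$$
|a(w_i,\varphi)+c(v,w_i,\varphi)+c(w_i,v,\varphi)|\le C\rho^{s-2}|\varphi|_U.\tag{7.7}
$$

We also have $\|w_i-1_DS_i\|_{4,\Omega}\le C\rho^{s-1}=o(r^5)$. By (7.1), (7.2) and (7.5),

$$
\int_\Omega(w_i\otimes w_i):\nabla z\ge(c_1-o(1))I_i,
$$
$$
\Big|\int_\Omega(w_i\otimes w_l):\nabla z\Big|\le C\min\{I_i,I_l\}=o\big(\sqrt{I_iI_l}\big)\qquad(i\ne l).
$$

Let $\widetilde w=\sum\theta_iw_i$ with $\sum\theta_i^2=1$. These estimates and (7.6) give

$$
c(\widetilde w,\widetilde w,z)=-\int_\Omega(\widetilde w\otimes\widetilde w):\nabla z\le-\kappa r^5,\qquad\|\widetilde w\|_X\le Cr^{-3}.\tag{7.8}
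$$

*Step 4. The reference flow.* Although $\widetilde w$ vanishes on $\Gamma_N$, its reference flow need not. We use the freedom in $\theta$ to make this contribution small. By the choice of $k$, there is a unit vector $\theta$ such that:

- $\widetilde w\in W$ and $\ell_j(\widetilde w)=0$ for all $j$;
- $\int_{\Omega_\rho}\nabla\widetilde w:\nabla y=0$ for all $y$ in the range of the finite rank operator of Lemma 3.3.

Given $\varphi\in V$, define $\varphi^*\in V$ by $a(\psi,\varphi^*)=d(v,\psi,\varphi)$ for all $\psi\in V$. Then $|\varphi^*|_U\le C|\varphi|_U$, and $\varphi^*$ restricts to an element of $\mathcal H(\rho_0)$. Hence

$$
|d(v,\Pi\widetilde w,\varphi)|=|a(\Pi\widetilde w,\varphi^*)|=|a(\widetilde w,\varphi^*)|\le C\rho^sr^{-3}|\varphi|_U.
$$

Since $d'(\widetilde w,\varphi)=0$, it follows from (7.7) and (7.8) that $w=r^4\widetilde w$ satisfies

$$
\|w\|_W\le Cr,\qquad\|Lw\|_{V'}\le C\rho^{s-2},\qquad c(w,w,z)\le-\kappa r^{13}.
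$$

For small $r$ these imply the stated bounds. □

**Corollary 7.2** *Let $\mathbb B$ be the closed unit ball of $Z$, and let $m\in\mathbb N$. For all small dyadic $r$ there is a continuous map $w:\mathbb B\to W$ whose values vanish on $\Gamma_N$, are annihilated by the $\ell_j$, and satisfy*

$$
\|w(z)\|_W\le C,\quad\|Lw(z)\|_{V'}\le Cr^m\quad(z\in\mathbb B),\qquad c(w(z),w(z),z)\le-\tfrac12r^{14}\quad(z\in\mathbb S).
$$

*The constant $C$ depends only on $\dim Z$.*

*Proof* Choose $C_*$ with $|c(w,w,z)|\le C_*\|w\|_W^2|z|_U$, and put $h=r^{14}/(4C_*)$. Let $\{z_i\}$ be a maximal $h$-separated subset of $\mathbb S$. By volume comparison, each ball $B(z_i,2h)$ meets at most $N_0=9^{\dim Z}$ of these balls, itself included. We can therefore colour them with $N_0$ colours so that intersecting balls have different colours.

Fix $N_0$ patches with disjoint doubles, independently of $r$. Let $w_i$ be given by Theorem 7.1 for $z_i$ in the patch of its colour. Take continuous $\theta_i\ge0$ on $\mathbb S$, vanishing outside $B(z_i,2h)$, with $\sum\theta_i^2=1$. Put $w(z)=\sum\theta_i(z)w_i$.

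At most $N_0$ terms are nonzero, and they have disjoint supports. This gives the norm bounds and

$$
c(w(z),w(z),z)=\sum\theta_i(z)^2c(w_i,w_i,z)\le-r^{14}+2hC_*=-\tfrac12r^{14}.
$$

Extend the map by $w(tz)=t\,w(z)$ for $0\le t\le1$. □

## 8 Exact States Associated with the Linearized Equations

The next theorem replaces the differentiability of the control-to-state mapping used in [18].

**Theorem 8.1** *Let $v$ be a state, satisfying (2.3) in the DDN case, and let $1<\beta<1+\alpha$, with $\alpha$ from Lemma 4.1. Let $\xi\in\ker L$, and fix finitely many $\ell_j\in W'$. For all small $\varepsilon>0$ there is a state $v_\varepsilon$ such that*

$$
\|v_\varepsilon-v\|_W^2=O(\varepsilon^\beta),\qquad\ell_j(v_\varepsilon-v)=\varepsilon\ell_j(\xi)+O(\varepsilon^\beta)\quad\forall j.
$$

*Proof* Put $t=\varepsilon^{\beta/2}$, so that $t\ge\varepsilon$. Choose $\theta>0$ and $m\in\mathbb N$ with

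$$
14\theta<\min\{1-\beta/2,\ 1+\alpha-\beta\},\qquad m\theta>\beta/2 .
$$

Let $r$ be dyadic with $r\le\varepsilon^\theta<2r$. Then

$$
r^m\le t,\qquad\varepsilon t+\varepsilon^{1+\alpha}=o(t^2r^{14}).\tag{8.1}
$$

Take $w(z)$ from Corollary 7.2, or $w=0$ if $Z=\{0\}$.

Identify $V'$ with $V$, and let $P$ be the orthogonal projection onto $Z$. Since $L(W)=Z^\perp$, there is a bounded operator $L^\dagger:V\to W$ with $LL^\dagger=I-P$. For $\|\zeta\|_W\le C_0\varepsilon^\beta$ and $z\in\mathbb B$, define

$$
y=\varepsilon\xi+t\,w(z)+\zeta,\qquad\mathcal T(\zeta,z)=\Big(-L^\dagger\big[tLw(z)+N(y)\big],\ \operatorname{proj}_{\mathbb B}\big(z+PN(y)\big)\Big).
$$

Once $C_0\varepsilon^\beta\le\varepsilon$, we have $\|y\|_W\le Ct$ and $\|y\|_{4,\Gamma_N}\le C\varepsilon$, with $C$ independent of $C_0$. By (4.1) and (8.1), the first component of $\mathcal T$ has norm at most $C\varepsilon^\beta$. Fix $C_0$ larger than this constant. Then $\mathcal T$ is a continuous compact map of a closed bounded convex set into itself, and Schauder's theorem gives a fixed point.

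At this point, the first equation gives $(I-P)E(v+y)=0$. The second gives

$$
PE(v+y)=PN(y)=\lambda z,
$$

where $\lambda\ge0$, and $\lambda=0$ if $|z|_U<1$. If $|z|_U=1$, then (4.1), (8.1) and Corollary 7.2 would give

$$
\lambda=\langle N(y),z\rangle\le t^2c(w(z),w(z),z)+C(\varepsilon t+\varepsilon^{1+\alpha})<0
$$

for small $\varepsilon$. Hence $|z|_U<1$, and $v_\varepsilon=v+y$ is a state. The estimates follow from $\|y\|_W\le Ct$ and $\ell_j(w(z))=0$. □

## 9 First Order Optimality Conditions

At a state $v$, define for $\varphi\in X$

$$
\begin{aligned}
\mathcal F(\varphi)&=a(\varphi,z)-b(\varphi,\pi)+c(v,\varphi,z)+c(\varphi,v,z)+d(v,\varphi,z)+d'(\varphi,z)-(v-v_\Omega,\varphi)_\Omega,\\
\mathcal F_r(\varphi)&=a(\varphi,z_r)-b(\varphi,\pi_r)-d(v,\varphi,z).
\end{aligned}
$$

The adjoint system of [18] asks for $(z,\pi),(z_r,\pi_r)\in V\times Q$ such that

$$
\mathcal F(\varphi)=\mathcal F_r(\varphi)=0\qquad\forall\varphi\in U.\tag{9.1}
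$$

For a solution, $\mathcal F$ and $\mathcal F_r$ depend only on $\gamma_D\varphi$. They define the adjoint tractions $\sigma,\sigma_r\in T_D'$ by

$$
\langle\sigma,h\rangle=\mathcal F(Rh),\qquad\langle\sigma_r,h\rangle=\mathcal F_r(Rh).
$$

These are the weak forms of $\nu\partial_{\mathbf n}z+\pi\mathbf n$ and $\nu\partial_{\mathbf n}z_r+\pi_r\mathbf n$ on $\Gamma_D$. We can now state the main result.

**Theorem 9.1** *Let $\nu>0$, $f\in U'$, $v_\Omega\in L^2(\Omega)^n$ and $\tau\ge0$ be arbitrary, and let $T_c$ satisfy (C). There is a set $\mathcal N\subset(0,\infty)$ of Lebesgue measure zero, and of Hausdorff dimension at most $1/2$ in the RDDN case, with the following property.*

*Let $v$ be a local minimizer of $(P_\eta)$, satisfying (2.3) in the DDN case, and let $g=\gamma_Dv$. Assume one of the following:*

*(a) $\|g\|_{T_D}<\eta$, which always holds if $\eta=\infty$;*

*(b) some $\xi\in\ker L$ satisfies $(g,\gamma_D\xi)_{T_D}\ne0$;*

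*(c) $\eta\notin\mathcal N$.*

*Then there are a solution of (9.1) and a number $\mu\ge0$, with $\mu=0$ if $\|g\|_{T_D}<\eta$, such that*

$$
(\tau+\mu)(g,h)_{T_D}=\langle\sigma+\sigma_r,h\rangle\qquad\forall h\in T_c.\tag{9.2}
$$

*In particular,*

$$
\tau(g,g_a-g)_{T_D}-\langle\sigma+\sigma_r,g_a-g\rangle\ge0\qquad\forall g_a\in\mathcal U_{ad}.\tag{9.3}
$$

*Proof* Put $\ell_1=\mathcal J'(v)$ and $\ell_2(w)=(g,\gamma_Dw)_{T_D}$. For $\xi\in\ker L$, Theorem 8.1 gives states $v_\varepsilon\to v$ with

$$
\mathcal J(v_\varepsilon)=\mathcal J(v)+\varepsilon\ell_1(\xi)+O(\varepsilon^\beta),\qquad\|\gamma_Dv_\varepsilon\|_{T_D}^2=\|g\|_{T_D}^2+2\varepsilon\ell_2(\xi)+O(\varepsilon^\beta).\tag{9.4}
$$

We first prove that, for some $\mu$ as in the statement,

$$
\ell_1+\mu\ell_2=0\quad\text{on }\ker L.\tag{9.5}
$$

In case (a), the states $v_\varepsilon$ are feasible for both $\xi$ and $-\xi$, so (9.5) holds with $\mu=0$. In case (b) with an active bound, (9.4) shows that $\ell_2(\xi)<0$ implies $\ell_1(\xi)\ge0$. Since $\ell_2\ne0$ on $\ker L$, this gives (9.5) with $\mu\ge0$.

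For (c), define $\mathcal N$ as the set of $\eta$ for which (9.5) fails at some local minimizer of the stated kind. We must show that this set is small. At such a minimizer, the preceding cases show that $\|g\|_{T_D}=\eta$, that $\ell_2=0$ on $\ker L$, and that $\ell_1(\xi)<0$ for some $\xi\in\ker L$.

We use the monotonicity of value functions, as in Clarke's calmness argument [7, Sect. 6.4]. For $\mathcal O$ in a countable base of open subsets of $W$, let

$$
J_{\mathcal O}(t)=\inf\{\mathcal J(v'):v'\in\mathcal O,\ E(v')=0,\ \|\gamma_Dv'\|_{T_D}\le t\},\qquad t_{\mathcal O}=\inf\{t:J_{\mathcal O}(t)<\infty\}.
$$

On $(t_{\mathcal O},\infty)$ this function is finite and nonincreasing. Hence $\mathfrak m_{\mathcal O}=-dJ_{\mathcal O}$ is a Radon measure there.

Local minimality gives some $\mathcal O\ni v$ with $J_{\mathcal O}(\eta)=\mathcal J(v)$. Unless $\eta=t_{\mathcal O}$, (9.4) implies

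$$
\mathfrak m_{\mathcal O}\big([\eta,\eta+C\varepsilon^\beta]\big)\ge\kappa\varepsilon
$$

for all small $\varepsilon$. Thus $\mathfrak m_{\mathcal O}$ has infinite upper $s$-dimensional density at $\eta$ for every $s>1/\beta$. For a Radon measure, the points of infinite upper $s$-density form a set of zero $s$-dimensional Hausdorff measure [17, Theorem 6.9].

Taking $s=1$ and the union over $\mathcal O$ shows that $\mathcal N$ is null. In the RDDN case every $\beta\in(1,2)$ is allowed. We may then take any $s>1/2$, which gives the dimension bound.

It remains to derive the optimality system. By (9.5) and the closed range theorem, there is $z\in V$ with

$$
(v-v_\Omega,w)_\Omega+(\tau+\mu)(g,\gamma_Dw)_{T_D}=\langle Lw,z\rangle\qquad\forall w\in W.\tag{9.6}
$$

Taking $w\in V$ and recovering the pressure gives the first equation of (9.1). The second is a uniquely solvable Stokes problem for $(z_r,\pi_r)$.

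Now take $w=Rh$ with $h\in T_c$. Since $\Pi w=0$ and $a(w,z_r)=0$,

$$
\langle\sigma,h\rangle=\langle Lw,z\rangle+d(v,w,z)-(v-v_\Omega,w)_\Omega,\qquad\langle\sigma_r,h\rangle=-d(v,w,z).
$$

Adding these identities and using (9.6) proves (9.2). Finally, $\mu(g,g_a-g)_{T_D}\le0$ for $g_a\in\mathcal U_{ad}$, which gives (9.3). □

**Remark 9.2** Under the smallness assumptions of [18], the linearized problem is coercive and is solvable with Dirichlet datum $-g$ [18, Theorem 7.1]. Thus (a) or (b) always holds, and the adjoint state is unique. So Theorem 9.1 contains [18, Theorem 9.1], apart from one sign. Inequality (9.7) of that paper is printed with $\sigma_r-\sigma$. With its definitions (9.2), (9.3), which are the ones used here, the computation above gives $-\sigma_r-\sigma$.

**Remark 9.3** For a given $\mu$, the solutions of (9.6) form a translate of the finite-dimensional space $Z$. By Theorem 6.1, uniqueness of the adjoint state does not extend to large data.

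## 10 Conclusions

The qualified optimality system for boundary velocity tracking with the RDDN condition requires neither small data nor uniqueness of the state. It holds in Lipschitz domains, for controls localized on any open part of the Dirichlet boundary, and even where the linearized state operator is not onto. The only possible exceptions are active control bounds in a set of Hausdorff dimension at most $1/2$. The same argument covers the DDN condition at minimizers satisfying (2.3), with a null set of exceptional bounds. We have not determined whether exceptional bounds actually occur for this model, or whether (2.3) can be removed.
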